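# Multiple Samples per User Replace Interaction: One-Round Estimation in Regular Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users holds $m$ samples from an unknown member of a known $d$-dimensional model and sends $\ell$ bits to a server. For discrete distributions, Acharya, Canonne, Liu, Sun and Tyagi showed that simultaneous messages are optimal when there are enough users and samples per user. We show that this holds well beyond that model.

We consider all models satisfying dimension-free regularity conditions, such as Cramér-type moment conditions on a bounded convex parameter set. If $m\ge Cd$ and $n(\ell\wedge d)\ge Cd\log(2+m/d)$, a noninteractive public-coin protocol has squared error $O\big(d^2/(nm(\ell\wedge d))\big)$, however large $n$ is. For Cramér-type models, $O_\varepsilon(d)$ samples and bits per user attain the Cramér–Rao bound within a factor $1+\varepsilon$. If in addition the scores are subexponential and the parameter set contains a ball of constant radius, no interactive protocol has a better rate.

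The local sample size is of optimal order. In one such model with $m\le d$, one round needs $e^{\Omega(d)}$ bits, while two rounds attain the rate above. Our main tool is a rate-optimal estimator whose law satisfies a dimension-free Poincaré inequality. We make no claim of computational efficiency.

## 1 Introduction

The best way to compress a sample depends on the parameter being estimated. An interactive protocol can first locate the parameter and then ask the remaining users about its neighborhood. With simultaneous messages, one encoding must serve every parameter value.

Acharya et al. [1] overcame this for discrete distributions. Some users send Gray-code bits that localize each probability, and others send periodic functions of their counts. The server interprets the second group after decoding the first. This construction uses the coordinates of the multinomial model and the explicit binomial law. A general model has no such coordinates, and may have no useful unbiased estimator or sufficient statistic. We ask:

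> *How many samples per user make interaction unnecessary in a general parametric model?*

For the regular models defined below, the answer is of the order of the dimension.

### 1.1 Problem setup

Let $\{P_\theta:\theta\in\Theta\}$ be a known model, with $\Theta\subset\mathbb R^D$ compact. Each user independently observes $m$ i.i.d. samples from $P_\theta$.

In a *noninteractive* protocol, all users simultaneously send $\ell$ bits. In an *interactive* protocol, they write bits on a blackboard, at most $\ell$ each, and the blackboard determines the next speaker. Both kinds may use public and private randomness. We write $\mathcal R^{\rm ni}$ and $\mathcal R^{\rm int}$ for the corresponding minimax values of $\mathbb E_\theta|\hat\theta-\theta|^2$.

Here $|\cdot|$ is the Euclidean norm, $\|\cdot\|_q$ is the $L^q$ norm, and $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$. Throughout, $K\ge3$, and $C_K$ is a constant depending only on $K$ that may change from line to line.

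Our first class of models is the classical one.

**Definition 1.1.** A model is *$K$-smooth* if $\Theta\subset\mathbb R^d$ is convex with nonempty interior, the densities $f_\theta$ are positive and $C^2$ in $\theta$ near $\Theta$, and the following holds. Let $s_w=\nabla\log f_w$ and $I(\theta)=\mathbb E_\theta s_\theta s_\theta^\top$. For all $\theta,w\in\Theta$ and unit vectors $a,b$,
$$
I(\theta)\succeq K^{-2}\mathrm{Id},\qquad H(P_\theta,P_w)\ge|\theta-w|/K,
$$
$$
\mathbb E_\theta\langle a,s_w\rangle^4\le K^4,\qquad \mathbb E_\theta\big(a^\top(\nabla^2\log f_w)b\big)^2\le K^4.
$$

The log-likelihood need not be concave. Our upper bound holds for a larger class, which allows curved parameter sets.

**Definition 1.2.** A model is *$K$-regular of dimension $d$* if it satisfies three conditions.

**(R1) Metric.** $K^{-1}|\theta-\theta'|\le H(P_\theta,P_{\theta'})\le K|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$. In particular, $\operatorname{diam}\Theta\le\sqrt2K$.

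**(R2) Dimension.** For $r>0$ and $j\ge1$, an $r$-separated subset of $\Theta$ in a ball of radius $jr$ has at most $(Kj)^d$ points. For each $w\in\Theta$ there is an orthogonal projection $\Pi_w$ of rank at most $d$ with $|(\mathrm{Id}-\Pi_w)(\theta-w)|\le K|\theta-w|^2$ for all $\theta\in\Theta$.

**(R3) One-step estimators.** There are statistics $T_w(X)\in\mathbb R^D$ of one sample, indexed by $w\in\mathbb R^D$, with the following properties. The bias $B(w,\theta)=\mathbb E_\theta T_w-\theta$ satisfies $B(\theta,\theta)=0$ and
$$
|B(w,\theta)-B(w',\theta')|\le K\max\{|w-\theta|,|w'-\theta'|\}\,\big(|w-w'|+|\theta-\theta'|\big).
$$
Under every $P_\theta$, the centered statistic $\bar T_w=T_w-\mathbb E_\theta T_w$ satisfies, for unit $a$,
$$
\mathbb E\langle a,\bar T_w\rangle^2\le K^2,\qquad \mathbb E\langle a,\bar T_w\rangle^4\le K^4d,
$$
$$
\mathbb E|\bar T_w|^2\le K^2d,\qquad \mathbb E|\bar T_w-\bar T_\theta|^2\le K^2d\,|w-\theta|^2.
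$$

All these maps are assumed measurable. We set $v(\theta)=\mathbb E_\theta|T_\theta-\theta|^2\le K^2d$.

**Proposition 1.3.**

1. Every $K$-smooth model is $C_K$-regular of dimension $d$, with $v(\theta)=\operatorname{tr}I(\theta)^{-1}$.
2. The distributions $\mathbf p$ on $[d]$ with all $\mathbf p_i\in[1/(Kd),K/d]$ form a $C_K$-regular model of dimension $d$, with $\theta=\sqrt d\,\mathbf p$.
3. Let $u\in\mathbb R^d$ be a unit vector and $\theta=uu^\top$. The mixture $\frac12N(u,\mathrm{Id})+\frac12N(-u,\mathrm{Id})$ is regular of dimension $d$ with an absolute constant. So is phase retrieval, where one observes $x\sim N(0,\mathrm{Id})$ and $y=\langle x,u\rangle^2+N(0,1)$.

### 1.2 Our results

**Theorem 1.4.** For every $K$ and $\varepsilon\in(0,1]$ there is $C=C(K,\varepsilon)$ with the following property. Suppose the model is $K$-regular of dimension $d$, and
$$
m\ge Cd,\qquad n(\ell\wedge d)\ge Cd\log(2+m/d).\tag{1}
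$$
Then there is a noninteractive protocol such that, for every $\theta\in\Theta$,
$$
\mathbb E_\theta|\hat\theta-\theta|^2\le\frac{v(\theta)+\varepsilon d}{nm}+C\frac{d^2}{nm\ell}.
$$

For $K$-smooth models, $\operatorname{tr}I(\theta)^{-1}\ge d/K^2$. Taking $\ell$ to be a large multiple of $d$ therefore gives the following.

**Corollary 1.5.** For $K$-smooth models there is $C=C(K,\varepsilon)$ such that, if $m,\ell\ge Cd$ and $n\ge C\log(2+m/d)$, a noninteractive protocol has risk at most $(1+\varepsilon)\operatorname{tr}I(\theta)^{-1}/(nm)$ at every $\theta$.

Under a tail condition, interaction does not improve the rate.

**Theorem 1.6.** Suppose the model is $K$-smooth, $\Theta$ contains a ball of radius $1/K$, and $\mathbb E_\theta e^{|\langle a,s_\theta\rangle|/K}\le2$ for all $\theta$ and unit $a$. If (1) holds with a sufficiently large $C=C_K$, then up to factors depending only on $K$,
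$$
\mathcal R^{\rm ni}\asymp\mathcal R^{\rm int}\asymp\frac{d^2}{nm(\ell\wedge d)}.
$$
Without (1), one still has $\mathcal R^{\rm int}\ge4^{-n\ell/d}/C_K$.

The last bound shows that order $d\log(m/d)$ bits are needed, for large $m/d$, just to match the accuracy of one user. The condition on $m$ is also necessary up to a constant.

**Theorem 1.7.** For every $d$ there is a model satisfying the model assumptions of Theorem 1.6, with an absolute $K$, such that the following holds for $m\le d$.

1. If $n\ell\le e^{d/5}/2$, then $\mathcal R^{\rm ni}\ge c$ for an absolute $c>0$.
2. For $\ell\le d$, a two-round protocol has risk $O(d^2/(nm\ell))$.

In this model, the one-round cost of a small constant error falls from $e^{\Omega(d)}$ bits at $m=d$ to $O(d)$ bits at $m=Cd$.

### 1.3 Prior work

**Specific models.** For distributions on $[k]$, the protocol of [1] has total variation error $O\big(\sqrt{k^2/(nm(\ell\wedge k))}\big)$ when $m\ge k$ and there are enough users. It is shown there to be optimal among sequentially interactive protocols when $m\ge k\log k$ and $n>(k/\ell)^2$. That result covers the whole simplex, whereas Proposition 1.3 covers distributions comparable to uniform. Yuan, Guo and Huang [2] treat $\ell^p$ losses.

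Cai and Wei [3] use localization and refinement for Gaussian means. Miao [4] and Lau and Scarlett [5] remove interaction from scalar one-bit mean estimation under moment assumptions. In all these problems the target is a mean, so each user has an unbiased estimate.

**General models.** In fixed dimension, averaging local empirical risk minimizers gives error $O(1/(nm)+m^{-2})$, and a bias correction improves the last term to $m^{-3}$ [6]. These guarantees reach the centralized rate only if $n$ is bounded in terms of $m$. Rosenblatt and Nadler [7] show that averaging loses accuracy when $m$ is proportional to $d$. Liu and Ihler [8] relate the loss from combining local estimates to statistical curvature. Additional rounds relax the restriction on $n$ [9]. To our knowledge, no earlier one-round result for general smooth models allows $m=O(d)$ and arbitrarily large $n$, even with $O(d)$ real numbers per message.

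We use the fact that the server knows the model, including the design distribution in regression. When the data distribution is arbitrary, one-round protocols with short messages have slower rates [10].

**Lower bounds.** The lower bound in Theorem 1.6 follows the Fisher information method of Barnes, Han and Özgür [11]. Exponential gains from interaction are known for learning with one sample per user [12, 13]. Theorem 1.7 places the familiar hidden-pointer mechanism inside a smooth model, with up to $d$ samples per user.

### 1.4 Our techniques

The server can compute the mean $M(\theta)$ of a local estimator $Z$ as a function of $\theta$. It can thus undo the bias, provided $M(\theta)-\theta$ has a small Lipschitz constant. This is the idea of indirect inference [14]. Users send one-bit random Fourier features of $Z$, as in [15, 16]. The server can recenter these bits at any point afterwards, and so can run an adaptive procedure on its own.

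The difficulty is to construct $Z$ from $O(d)$ samples. A one-step estimator started at an accurate pilot has bias $O(d/m)$. For an arbitrary pilot, however, Cauchy–Schwarz bounds the derivative of that bias only by $O(d/\sqrt m)$, which would require $m\gg d^2$.

We construct a pilot whose Lipschitz functions all have variance $O(1/m)$. It combines robust Hellinger tests [17], random sample weights in the spirit of the Bayesian bootstrap [18], and Kirszbraun's extension theorem. Lipschitz extensions are similarly used to stabilize statistics in differential privacy [19].

We will repeatedly use $H(P^{\otimes m},Q^{\otimes m})\le\sqrt m\,H(P,Q)$ and the following consequence of Cauchy–Schwarz:
$$
|\mathbb E_Pf-\mathbb E_Qf|\le\min\{1,H(P,Q)\}\big(\|f\|_{L^2(P)}+\|f\|_{L^2(Q)}\big).\tag{2}
$$

## 2 The one-round protocol: proof of Theorem 1.4

Fix $\eta\in(0,1/100]$. In this section and the next, $C$ may depend on $K$ and $\eta$, while $C_K$ does not depend on $\eta$.

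**Definition 2.1.** A randomized statistic $Z\in\mathbb R^D$ of $m$ samples, with mean $M(\theta)$, is *calibrated* if for all $\theta,\theta'\in\Theta$ and unit $a$,
$$
|M(\theta)-M(\theta')-(\theta-\theta')|\le\eta|\theta-\theta'|,\tag{3}
$$
and, under $P_\theta$,
$$
\|\langle a,Z-M(\theta)\rangle\|_4\le\frac{3K}{\sqrt m},\qquad \mathbb E|Z-M(\theta)|^2\le\sigma^2:=\frac{9K^2d}{m}.\tag{4}
$$

The proof has a local part and a communication part.

**Theorem 2.2.** If the model is $K$-regular and $m\ge Cd$, there is a calibrated $Z$ with $\mathbb E_\theta|Z-M(\theta)|^2\le(v(\theta)+C_K\eta d)/m$.

**Theorem 2.3.** Assume (R1) and (R2), and let $Z$ be calibrated. Suppose $n(\ell\wedge d)\ge Cd\log(2+m/d)$, and either $m\ge Cd$ or $D=d$. Then the protocol below satisfies
$$
\mathbb E_\theta|\hat\theta-\theta|^2\le\frac{\mathbb E_\theta|Z-M(\theta)|^2}{n}+\frac{C_K\eta d}{nm}+\frac{Cd^2}{nm\ell}.\tag{5}
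$$

Theorem 1.4 follows by taking $\eta$ small in terms of $K$ and $\varepsilon$. We defer Theorem 2.2 to Section 3 and first describe the protocol.

Set $r=140\sigma$, $\omega_0=1/(24\sigma)$ and $\omega=\delta/\sigma$, where $\delta=\delta(K,\eta)>0$ is chosen in Section 2.2. If $D=d$, take $\Pi_w=\mathrm{Id}$. Let $\mathcal N$ be a maximal $\sigma$-separated subset of $\Theta$.

> **Noninteractive Estimation Protocol.**
>
> Let $S_1$ consist of $n_1=\lceil\eta n\rceil$ users and $S_2$ of the other $n_2$. For each user $u$ and $j\in[\ell]$, draw independent public $g_{uj}\sim N(0,\mathrm{Id}_D)$ and $U_{uj}\sim\mathrm{Unif}[0,2\pi]$. Each user computes its statistic $Z_u$. All messages are sent simultaneously.
>
> **Localization stage.**
>
> - **Users:** $u\in S_1$ sends conditionally independent signs $Y_{uj}$ with means $\cos(\omega_0\langle g_{uj},Z_u\rangle+U_{uj})$.
> - **The server:** choose $w_0\in\mathcal N$ maximizing
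> $$h(w)=\frac2{n_1\ell}\sum_{u\in S_1}\sum_{j}Y_{uj}\cos\big(\omega_0\langle g_{uj},M(w)\rangle+U_{uj}\big),$$
> and set $\Theta_0=\{w\in\Theta:|w-w_0|\le r\}$.
>
> **Refinement stage.**
>
> - **Users:** $u\in S_2$ sends signs in the same way, with $\omega$ in place of $\omega_0$.
> - **The server:** let $\chi(y)=ye^{-\omega^2|y|^2/2}$, and define
> $$G_u(c)=-\frac2{\omega\ell}\sum_jY_{uj}\sin\big(\omega\langle g_{uj},c\rangle+U_{uj}\big)g_{uj},$$
> $$W_u(w)=w+\Pi_w\big[G_u(M(w))-\mathbb E_w\chi(Z-M(w))\big].$$
> Number the users of $S_2$ from $1$ to $n_2$. For $t=1,\dots,n_2$, let $x_t=\frac1t\sum_{u\le t}W_u(w_{u-1})$, and let $w_t$ be a point of $\Theta_0$ nearest to $x_t$. Output the projection $\hat\theta$ of $x_{n_2}$ onto the convex hull of $\Theta$.

**Overview.** We bound the error separately according to whether localization succeeds. Adding the next two lemmas gives Theorem 2.3.

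**Lemma 2.4.** Under the assumptions of Theorem 2.3, $\mathbb E_\theta[|\hat\theta-\theta|^2\mathbb 1\{\theta\notin\Theta_0\}]\le\eta d/(nm)$.

**Lemma 2.5.** Under the same assumptions, a bound of the form (5) holds for $\mathbb E_\theta[|\hat\theta-\theta|^2\mathbb 1\{\theta\in\Theta_0\}]$.

### 2.1 Localization: proof of Lemma 2.4

Averaging over the signs, the phases and the Gaussian vectors gives
$$
\mathbb E[h(w)\mid(Z_u)]=\frac1{n_1}\sum_{u\in S_1}e^{-\omega_0^2|Z_u-M(w)|^2/2}.
$$
By (4), each $Z_u$ lies within $10\sigma$ of $M(\theta)$ with probability at least $0.99$. By Hoeffding's inequality, this holds for at least $90\%$ of $S_1$, except with probability $e^{-cn_1}$ for an absolute $c>0$. Condition on such values of $(Z_u)$ and apply (3).

- A net point within $\sigma$ of $\theta$ has $|M(w)-M(\theta)|\le2\sigma$. The conditional mean of $h(w)$ is then at least $0.9e^{-1/8}>0.79$.
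- A net point farther than $r$ from $\theta$ has $|M(w)-M(\theta)|\ge70\sigma$. The conditional mean is then at most $0.1+e^{-25/8}<0.15$.

Conditionally, $h(w)$ is an average of $n_1\ell$ independent terms in $[-2,2]$. It deviates from its mean by $0.3$ with probability at most $2e^{-cn_1\ell}$.

By (R2), $\log|\mathcal N|\le C_Kd\log(2+m/d)$. The assumption on $n\ell$ therefore gives
$$
\Pr[\theta\notin\Theta_0]\le e^{-cn_1}+2|\mathcal N|e^{-cn_1\ell}\le3e^{-c\eta n/2}.
$$
The loss never exceeds $2K^2$. Since $n\ge C\log(2+m/d)$, we have $e^{-c\eta n/4}\le d/m$ and $6K^2e^{-c\eta n/4}\le\eta/n$. The lemma follows. $\square$

### 2.2 Refinement: proof of Lemma 2.5

Condition on the localization stage, and suppose $\theta\in\Theta_0$. The next claim says that each message gives a nearly unbiased estimate, wherever it is recentered.

**Claim 2.6.** For every fixed $w\in\Theta_0$ and $u\in S_2$,
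$$
|\mathbb E_\theta W_u(w)-\theta|\le3\eta|w-\theta|,
$$
$$
\operatorname{tr}\operatorname{Cov}_\theta W_u(w)\le\nu^2:=\mathbb E_\theta|Z-M(\theta)|^2+\frac{4d}{\omega^2\ell}.
$$

We first finish the proof of the lemma. Let $e_t=(\mathbb E|x_t-\theta|^2)^{1/2}$. The point $w_{u-1}$ is independent of the data and coins of user $u$. Also, $|w_0-\theta|\le r$ and $|w_t-\theta|\le2|x_t-\theta|$.

Split $t(x_t-\theta)$ into a martingale and a sum of conditional biases. The claim gives
$$
te_t\le\nu\sqrt t+3\eta r+6\eta\sum_{1\le s<t}e_s.
$$
Since $\sum_{s<t}s^{-1/2}\le2\sqrt t$, induction yields $e_t\le(\nu+3\eta r)/((1-12\eta)\sqrt t)$. Using $n_2\ge(1-2\eta)n$, we obtain
$$
e_{n_2}^2\le\frac{(1+\eta)\nu^2+18\eta r^2}{(1-12\eta)^2(1-2\eta)n}.
$$
Both $r^2$ and $\mathbb E_\theta|Z-M(\theta)|^2$ are at most $C_Kd/m$, and $\omega^{-2}\le Cd/m$. So this bound has the form (5). The final projection cannot increase the error. $\square$

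*Proof of Claim 2.6.* Averaging over the phases and integrating by parts in $g$,
$$
\mathbb E[G_u(c)\mid Z_u]=\omega^{-1}\mathbb E_g[\sin(\omega\langle g,Z_u-c\rangle)g]=\chi(Z_u-c).
$$
With $s=\omega^2|y|^2$, the Jacobian of $\chi$ has eigenvalues $e^{-s/2}$ and $(1-s)e^{-s/2}$. Thus $\chi$ is $1$-Lipschitz, and $\operatorname{tr}\operatorname{Cov}\chi(Z-c)\le\operatorname{tr}\operatorname{Cov}Z$. Given $Z_u$, the vector $\Pi_wG_u(c)$ is an average of $\ell$ independent vectors with second moments at most $4d/\omega^2$. This proves the variance bound.

For the bias, put $t=|w-\theta|\le280\sigma$ and $y=Z-M(w)$. Write $\chi(y)=y-\zeta(y)$, where
$$
\zeta(y)=y\,q(y),\qquad q(y)=1-e^{-\omega^2|y|^2/2}\in[0,1].
$$
Under both $P_\theta$ and $P_w$, conditions (3) and (4) give
$$
\|\langle a,y\rangle\|_4\le\frac{3K}{\sqrt m}+2t,\qquad \mathbb Eq(y)^4\le\omega^2\mathbb E|y|^2\le(561\delta)^2.
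$$
By Hölder's inequality, $\|\langle a,\zeta(y)\rangle\|_2\le(3K/\sqrt m+2t)\sqrt{561\delta}$ under both laws. The two laws of $Z$ are at Hellinger distance at most $K\sqrt m\,t$. Hence (2) gives
$$
|\mathbb E_\theta\zeta(y)-\mathbb E_w\zeta(y)|\le2(3K^2+2)\sqrt{561\delta}\;t.
$$
Choose $\delta$ so that the right side is at most $\eta t$. Together with (3), this shows that $\mathbb E_\theta\chi(y)-\mathbb E_w\chi(y)$ is within $2\eta t$ of $\theta-w$.

Finally, $|(\mathrm{Id}-\Pi_w)(\theta-w)|\le\eta t$. This is trivial when $D=d$, and otherwise follows from (R2), since $280K\sigma\le\eta$ for $m\ge Cd$. $\square$

## 3 Calibration from $O(d)$ samples: proof of Theorem 2.2

For a locally Lipschitz $\varphi:\mathbb R^D\to\mathbb R$, let $|\nabla\varphi|(y)=\limsup_{y'\to y}|\varphi(y')-\varphi(y)|/|y'-y|$. We consider only $\varphi$ for which this slope has polynomial growth. The notation $\|\cdot\|_{4,P}$ indicates that the samples are drawn from $P$.

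**Lemma 3.1 (Stable pilot).** Assume (R1) and the packing bound in (R2). For every $m\ge1$ there is a randomized estimator $\tilde\theta$, using $m$ samples, such that for all distributions $P,Q$ on the sample space, all $\theta\in\Theta$ and all $\varphi$:

1. $\|\varphi(\tilde\theta)-\mathbb E_P\varphi(\tilde\theta)\|_{4,P}\le C_Km^{-1/2}\,\big\||\nabla\varphi|(\tilde\theta)\big\|_{4,P}$.
2. $|\mathbb E_P\varphi(\tilde\theta)-\mathbb E_Q\varphi(\tilde\theta)|\le C_KH(P,Q)\sup_R\big\||\nabla\varphi|(\tilde\theta)\big\|_{4,R}$, where $R$ ranges over distributions with $H(R,P)\le H(P,Q)$.
3. $\big\||\tilde\theta-\theta|\big\|_{4,P}\le C_K\big(\sqrt{d/m}+H(P,P_\theta)\big)$.

We derive the theorem first and prove the lemma in Section 3.1.

Compute $\tilde\theta$ from $m_1=\lceil\eta m\rceil$ samples. Let $Z$ be the average of $T_{\tilde\theta}$ over the remaining $m_2\ge(1-2\eta)m$ samples. By part 3, there is $s=C_K\sqrt{d/m_1}$ such that $\||\tilde\theta-\theta|\|_{4,P_\theta}\le s$ for every $\theta$.

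**The bias.** Let $b(\theta)=M(\theta)-\theta=\mathbb E_\theta B(\tilde\theta,\theta)$ and $t=|\theta-\theta'|$. By (R3), $|B(w,\theta)|\le K|w-\theta|^2$, so $|b(\theta)|\le Ks^2$. If $t\ge s$, this already gives $|b(\theta)-b(\theta')|\le2Kst$.

If $t<s$, write
$$
b(\theta)-b(\theta')=(\mathbb E_\theta-\mathbb E_{\theta'})B(\tilde\theta,\theta)+\mathbb E_{\theta'}\big[B(\tilde\theta,\theta)-B(\tilde\theta,\theta')\big].
$$
The second term has norm at most $K(s+t)t$. For the first, take $\varphi(w)=\langle a,B(w,\theta)\rangle$, whose slope is at most $K|w-\theta|$. Parts 2 and 3 of Lemma 3.1 bound this term by $C_Kst$.

Thus $b$ is $C_Ks$-Lipschitz, and (3) holds once $m\ge C_Kd/\eta^3$.

**The moments.** Decompose
$$
Z-M(\theta)=\big(Z-\mathbb E[Z\mid\tilde\theta]\big)+\big(B(\tilde\theta,\theta)-b(\theta)\big).
$$
In any unit direction, the first term has fourth moment at most
$$
\frac{3K^4m_2^2+K^4dm_2}{m_2^4}\le\frac{16K^4}{m^2},
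$$
because $m_2\ge\max\{d,m/2\}$. By part 1, the second term has directional $L^4$ norm at most $C_Ks/\sqrt{m_1}$. This is at most $1/\sqrt m$ when $m\ge Cd$, which gives the first bound in (4).

The two terms are orthogonal. By the last bound in (R3),
$$
\mathbb E_\theta|Z-M(\theta)|^2\le\frac{\big(\sqrt{v(\theta)}+K\sqrt d\,s\big)^2}{m_2}+K^2s^4\le\frac{v(\theta)+C_K\eta d}{m}
$$
for $m\ge Cd$. The same quantity is also at most $K^2d/m_2+K^2s^4\le\sigma^2$. $\square$

### 3.1 The stable pilot: proof of Lemma 3.1

We construct $\tilde\theta$ as a Lipschitz function of the square root of a randomly weighted histogram.

**Tests.** Let $\rho=C_0\sqrt{d/m}$, where $C_0=C_0(K)$ is large, and let $\mathcal V$ be a maximal $\rho$-separated subset of $\Theta$. Call a pair $u,w\in\mathcal V$ *far* if $h:=H(P_u,P_w)\ge20K\rho$.

For a far pair with square-root densities $q_u,q_w$, consider the test function $(q_w-q_u)/(q_w+q_u)$ of [17], with $0/0=0$. Its expectations under $P_w$ and $P_u$ differ by exactly $h^2$. Round it toward zero to a multiple of $h^2/8$, and call the result $\psi_{uw}$. Then $\psi_{wu}=-\psi_{uw}$, and
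$$
|\psi_{uw}|\le1,\qquad\mathbb E_u\psi_{uw}^2\le h^2,\qquad\mathbb E_w\psi_{uw}-\mathbb E_u\psi_{uw}\ge\tfrac34h^2.\tag{6}
$$
These finitely many functions are all constant on the cells $A_1,\dots,A_J$ of a finite measurable partition.

For $z\in\mathbb R^J$, write $\mu_z(\psi)=\sum_jz_j^2\psi(A_j)$. Say that $z$ is *consistent with* $u\in\mathcal V$ if, for every $w$ far from $u$,
$$
|\mu_z(\psi_{uw})-\mathbb E_u\psi_{uw}|\le h^2/4,\qquad\mu_z(\psi_{uw}^2)\le4h^2.
$$

**The weighted histogram.** Draw independent standard Gaussians $\xi_1,\dots,\xi_m$, and set
$$
\hat z_j=\Big(\frac1m\sum_{i:X_i\in A_j}\xi_i^2\Big)^{1/2}.
$$

**Claim 3.2.** If $u\in\mathcal V$ and $|\theta-u|\le\rho$, then under $P_\theta$ the vector $\hat z$ is consistent with $u$ with probability at least $1/2$.

*Proof.* Fix $w$ far from $u$, and let $\psi=\psi_{uw}$. Since $H(P_\theta,P_u)\le h/20$, the triangle inequality and (6) give $\|\psi\|_{L^2(P_\theta)}\le1.05h$. Then (2) gives $|\mathbb E_\theta\psi-\mathbb E_u\psi|\le h^2/8$.

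For $f\in\{\psi,\psi^2\}$ and integers $k\ge2$, we have $\mathbb E|\xi^2f(X)|^k\le k!\,2^{k+1}h^2$. By Bernstein's inequality [20, Theorem 2.10], $\mu_{\hat z}(f)$ is within $h^2/8$ of $\mathbb E_\theta f$ except with probability $2e^{-cmh^2}$.

Group the points $w$ according to $j\rho\le|w-u|<(j+1)\rho$. By (R1) and (R2), the total failure probability is at most
$$
\sum_{j\ge1}4\,(K(j+1))^d\,e^{-cC_0^2dj^2/K^2},
$$
which is at most $1/2$ for large $C_0$. $\square$

**Lipschitz extension.** Suppose $z$ is consistent with $u$ and $z'$ with $w$. If $u,w$ are far, then (6) and Cauchy–Schwarz give
$$
h^2/4\le\mu_{z'}(\psi_{uw})-\mu_z(\psi_{uw})\le4h\,|z-z'|.
$$
Whether or not they are far, it follows that
$$
|u-w|\le K\big(20K\rho+16|z-z'|\big).\tag{7}
$$

Among the vectors consistent with some point of $\mathcal V$, choose a maximal $\rho$-separated set. Label each member by a point with which it is consistent. By (7), this labeling is $L$-Lipschitz with $L=K(20K+16)$.

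Kirszbraun's theorem [21] states that an $L$-Lipschitz map from a subset of one Euclidean space to another extends to an $L$-Lipschitz map on the whole space. Let $F:\mathbb R^J\to\mathbb R^D$ be such an extension, and define
$$
\tilde\theta=F(\hat z).
$$
If $z$ is consistent with $u$, some labeled vector lies within $\rho$ of $z$, so (7) gives $|F(z)-u|\le2L\rho$. Claim 3.2 now implies
$$
\Pr\nolimits_\theta\big[|\tilde\theta-\theta|\le(2L+1)\rho\big]\ge1/2.\tag{8}
$$

**Part 1.** Let the samples have any law $P$, and put $f=\varphi(\tilde\theta)$. Let $f_i$ be the value of $f$ when $\xi_i$ is set to zero. Then $f_i$ depends on neither $X_i$ nor $\xi_i$. The Efron–Stein inequality [20, Theorem 3.1], applied to the pairs $(X_i,\xi_i)$, gives
$$
\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2.
$$

As a function of $\xi_i$, the difference $f-f_i$ is even and vanishes at zero. Multiplying it by $\operatorname{sign}(\xi_i)$ gives a locally Lipschitz function with mean zero. The Gaussian Poincaré inequality thus yields $\mathbb E(f-f_i)^2\le\mathbb E(\partial_{\xi_i}f)^2$.

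For fixed samples, the map $\xi\mapsto\hat z$ is $m^{-1/2}$-Lipschitz. Summing over $i$, we get
$$
\operatorname{Var}\varphi(\tilde\theta)\le\frac{L^2}{m}\,\mathbb E|\nabla\varphi|^2(\tilde\theta).\tag{9}
$$
Now center $\varphi$, and apply (9) to both $\varphi$ and $\varphi^2$. By Hölder's inequality,
$$
\|f\|_4^4=\operatorname{Var}(f^2)+(\mathbb Ef^2)^2\le\frac{5L^2}{m}\,\|f\|_4^2\,\big\||\nabla\varphi|(\tilde\theta)\big\|_4^2.
$$
All moments are finite because $|\tilde\theta|\le|F(0)|+L|\xi|$. Part 1 follows.

**Part 2.** Join $\sqrt{dP}$ to $\sqrt{dQ}$ by the shorter great-circle arc in $L^2$. Its length is at most $\frac\pi2H(P,Q)$, and its points are square roots of distributions $R$ with $H(R,P)\le H(P,Q)$.

Subdivide the arc so that consecutive points $R,R'$ have $\alpha:=\sqrt m\,H(R,R')\le1/2$. Let $\Delta=|\mathbb E_Rf-\mathbb E_{R'}f|$. Applying (2) to $f-\mathbb E_Rf$ gives
$$
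\Delta\le\alpha\big(\sqrt{\operatorname{Var}_Rf}+\sqrt{\operatorname{Var}_{R'}f}+\Delta\big).
$$
Absorb the last term into the left side, apply (9), and sum along the arc. The factors $\sqrt m$ cancel, which proves part 2.

**Part 3.** Take $\varphi=|\cdot-\theta|$. By (8), (9) and Chebyshev's inequality, the mean of $\varphi(\tilde\theta)$ under $P_\theta$ is at most $C_K\sqrt{d/m}$. Part 2 transfers this bound to $P$ at a cost of $C_KH(P,P_\theta)$. Part 1 then gives the fourth moment. $\square$

## 4 Lower bounds

In both lower bounds we reveal all the protocol's randomness to the server and condition on it. We may therefore treat the protocol as deterministic.

### 4.1 Interactive protocols: proof of Theorem 1.6

The upper bound follows from Theorem 1.4 and Proposition 1.3. We include the argument of [11] for the lower bound.

A transcript $\tau$ occurs exactly when each user's sample lies in a certain set $E_u(\tau)$. Let $S_u$ be the sum of the scores of user $u$. The score of the transcript is $\sum_uh_u$, where $h_u=\mathbb E_\theta[S_u\mid E_u(\tau)]$.

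The users are independent given $\tau$, so $\mathbb E\langle h_u,h_{u'}\rangle=\mathbb E\langle S_u,S_{u'}\rangle=0$ for $u\ne u'$. The Fisher information $J(\theta)$ of the transcript therefore has trace $\sum_u\mathbb E|h_u|^2$.

Put $L_u=-\log P_\theta^{\otimes m}(E_u(\tau))$. The tail assumption gives $\log\mathbb Ee^{\langle a,S_u\rangle}\le C_Km|a|^2$ for $|a|\le1/C_K$. By Jensen's inequality, $\langle a,h_u\rangle\le L_u+C_Km|a|^2$ for such $a$. Optimizing over $a$ gives
$$
|h_u|^2\le C_K(mL_u+L_u^2).
$$

Given the other users' samples, at most $2^\ell$ transcripts are possible, each with conditional probability $e^{-L_u}$. Hence $\Pr[L_u>\ell+t]\le e^{-t}$, and $\mathbb E|h_u|^2\le C_K(m\ell+\ell^2)$. Also, $\mathbb E|h_u|^2\le\mathbb E|S_u|^2\le K^2md$. Since $m\ge d$,
$$
\operatorname{tr}J(\theta)\le C_Knm(\ell\wedge d).
$$

Place a product squared-cosine prior on a cube of side $2/(K\sqrt d)$ inside $\Theta$. Its Fisher information has trace at most $C_Kd^2$. The van Trees inequality [22] bounds the Bayes risk below by
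$$
\frac{d^2}{\mathbb E\operatorname{tr}J(\theta)+C_Kd^2}.
$$
Under (1), $nm(\ell\wedge d)\ge d^2$, so this is the stated rate.

Finally, there are at most $2^{n\ell}$ possible outputs. Balls of radius $2^{-n\ell/d}/(2K)$ around them cover at most half of a ball of radius $1/K$. The uniform prior on that ball gives the last assertion. $\square$

### 4.2 The instance for Theorem 1.7

Let $\Theta$ be the unit ball of $\mathbb R^d$. By comparing volumes, there are $N\ge2^d$ points $c_1,\dots,c_N$ of norm at most $1/2$ with pairwise distances at least $1/4$.

Fix a smooth function $\beta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/20]$ and to $0$ on $[1/10,\infty)$. Define
$$
F_j(\theta)=\beta(|\theta-c_j|)(\theta-c_j)\quad(1\le j\le N),\qquad F_0(\theta)=\theta-\sum_{j\ge1}F_j(\theta).
$$
Let $F=(F_0,\dots,F_N)$ and $P_\theta=N(F(\theta),\mathrm{Id})$. Near $c_j$, block $0$ records only the index $j$, and block $j$ records the displacement from $c_j$.

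The functions $F_1,\dots,F_N$ have disjoint supports. Hence $F$ and its first two directional derivatives are bounded on $\Theta$ by absolute constants. At most three blocks of $F(\theta)-F(\theta')$ are nonzero, and they sum to $\theta-\theta'$. So
$$
|F(\theta)-F(\theta')|\ge|\theta-\theta'|/\sqrt3.
$$
The score is $s_w=DF(w)^\top(X-F(w))$, and $H^2(P_\theta,P_{\theta'})=2-2e^{-|F(\theta)-F(\theta')|^2/8}$. These facts give all the model assumptions of Theorem 1.6 with an absolute $K$.

### 4.3 The regime $m\le d$: proof of Theorem 1.7

**One round.** Fix a vector $b$ with $|b|=1/20$. We show that, for some $j$, the server cannot distinguish $c_j$ from $c_j+b$.

Consider one user with message $Y$. Let $X^{(j)}$ collect block $j$ of its $m$ samples. Let $Q$ be the law under which all blocks are standard Gaussian, and set $I_j=I_Q(X^{(j)};Y\mid X^{(0)})$. Independence of the blocks gives $\sum_{j\ge1}I_j\le\ell$.

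Relative to $Q$, the parameters $c_j$ and $c_j+b$ have likelihood ratios $\Lambda_j(X^{(0)})$ and $\Lambda_j(X^{(0)})\Lambda(X^{(j)})$, where
$$
\|\Lambda_j\|_{L^2(Q)}\le e^{m/8},\qquad\|\Lambda\|_{L^2(Q)}=e^{m/800}.
$$

Fix a function $f$ with $|f|\le1$, and condition on $X^{(0)}$. Apply (2) to $f(Y)\Lambda(X^{(j)})$, comparing the joint law of $(X^{(j)},Y)$ with the product of its marginals. Squared Hellinger distance is at most Kullback–Leibler divergence, so Cauchy–Schwarz over $X^{(0)}$ yields
$$
\big|\mathbb E_Q[\Lambda_j\,f(Y)(\Lambda-1)]\big|\le2e^{m/8+m/800}\sqrt{I_j}.
$$
Averaged over $j$, the total variation distance between the two laws of $Y$ is therefore at most
$$
e^{m/8+m/800}\sqrt{\ell\,2^{-d}}\le\sqrt\ell\,e^{-d/5}.
$$

Sum over the users, whose messages are independent, and average over the protocol's randomness. For some $j$, the server's two views are at total variation distance at most $n\sqrt\ell\,e^{-d/5}\le1/2$. The two parameters are $1/20$ apart, so Le Cam's two-point bound proves part 1.

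**Two rounds.** The claim is trivial if $n\ell=O(d)$. Otherwise, apply Theorem 2.3 with $D=d$, $\eta=1/100$ and $Z$ the sample mean. It estimates the mean of $N(\mu,\mathrm{Id})$ or $N(\mu,2\,\mathrm{Id})$, for $|\mu|\le1$, with risk $O(d^2/(nm\ell))$.

Half the users estimate $F_0(\theta)$ in this way. Let $c_j$ be the center nearest to their estimate. If their error is at most $1/50$, then $F_i(\theta)=0$ for every $i\notin\{0,j\}$. The sum of blocks $0$ and $j$ then has law $N(\theta,2\,\mathrm{Id})$, and the remaining users estimate its mean.

By Markov's inequality, the first round fails with probability $O(d^2/(nm\ell))$. The loss is bounded, so part 2 follows. $\square$

## 5 Regular models: proof of Proposition 1.3

When $D=d$, condition (R2) holds with $\Pi_w=\mathrm{Id}$, by comparing volumes.

**Smooth models.** Integrating $\nabla\sqrt{f_\theta}$ along a segment gives the upper bound in (R1). For $w\in\Theta$, take the Fisher scoring step
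$$
T_w=w+I(w)^{-1}s_w.
$$
For other $w$, first project $w$ onto $\Theta$. This does not increase any distance in (R3), so we may assume $w\in\Theta$.

The moment bounds on $\bar T_w$ are immediate from Definition 1.1. To control the bias, let
$$
\Gamma(w,\theta)=\int s_w(\nabla f_\theta)^\top.
$$
Integrate along segments, using $\nabla^2f_\theta=f_\theta(\nabla^2\log f_\theta+s_\theta s_\theta^\top)$ and Hölder's inequality. This shows that $\Gamma$ is $K^3$-Lipschitz in $w$ and $2K^3$-Lipschitz in $\theta$, in operator norm. In particular, $I(w)=\Gamma(w,w)$ and its inverse are $C_K$-Lipschitz.

Since $\mathbb E_ws_w=0$, we have $B(w,\theta)=A(w,\theta)(\theta-w)$, where
$$
A(w,\theta)=I(w)^{-1}\int_0^1\big[\Gamma(w,w+t(\theta-w))-\Gamma(w,w)\big]\,dt.
$$
The matrix $A$ is $C_K$-Lipschitz and vanishes on the diagonal. This gives the bias condition.

Up to a constant vector,
$$
T_w-T_\theta=I(w)^{-1}(s_w-s_\theta)+\big(I(w)^{-1}-I(\theta)^{-1}\big)s_\theta.
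$$
In every unit direction, the right side has $L^2(P_\theta)$ norm at most $C_K|w-\theta|$. Summing over coordinates gives the last bound in (R3). Finally, $\operatorname{Cov}_\theta T_\theta=I(\theta)^{-1}$.

**Discrete distributions.** The bounds on $\mathbf p_i$ give (R1). The statistic $T_w=\sqrt d\,e_X$ is unbiased, has squared norm $d$, and does not depend on $w$. Its directional second and fourth moments are at most $K$ and $Kd$.

**Mixtures and phase retrieval.** We work in the space of symmetric matrices with the Frobenius norm. Let $U=xx^\top-\mathrm{Id}$ for the mixture, and $U=y(xx^\top-\mathrm{Id})/2$ for phase retrieval. In both cases $\mathbb E_\theta U=\theta$, and Gaussian hypercontractivity bounds the directional fourth moments of $U$ by an absolute constant.

Inequality (2) now gives the lower bound in (R1). The upper bound holds because the Kullback–Leibler divergence is $O(|\theta-\theta'|^2)$ in both models.

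The packing bound follows from $|uu^\top-u'u'^\top|\asymp\min_\pm|u\pm u'|$. For $w=uu^\top$, let $\Pi_w$ project onto the $d$-dimensional space $\{ua^\top+au^\top:a\in\mathbb R^d\}$. This space contains $w\theta+\theta w-2w$, which differs from $\theta-w$ by $(\theta-w)^2$. This proves (R2).

For (R3), project $w$ onto the Frobenius unit ball and set
$$
T_w=wU+Uw-w^2.
$$
Since $\theta^2=\theta$, the bias is $-(w-\theta)^2$, which satisfies the required bound. For symmetric $A$,
$$
\langle A,\bar T_w\rangle=\langle wA+Aw,\,U-\theta\rangle.
$$
The sum of $|wA+Aw|^2$ over an orthonormal basis of matrices $A$ is at most $4d|w|^2$. Together with the linearity of $\bar T_w$ in $w$, these two facts give all four moment bounds. $\square$
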